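\documentclass[11pt]{article}
\usepackage[british]{babel}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\Log}{\operatorname{Log}}

\title{Temporal logic determines the conformal geometry of closed universes with particle horizons}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove that the validities of the basic temporal language determine a spacetime up to conformal isometry, within a large class of curved spacetimes with at least two space dimensions. The spacetimes are globally hyperbolic, begin at a smooth spacelike conformal boundary, and have uniform particle horizons. Space is either compact, or has cocompact symmetry and horizons of bounded size. Accessibility may be lightspeed-or-slower or slower-than-light, and reflexive or irreflexive. When space is compact and there is a smooth spacelike conformal boundary at both ends of time, an infinite fundamental group can replace the horizons, and under either hypothesis inclusions between logics correspond exactly to bounded morphisms. Minkowski spacetime itself lies outside the class, but its wedges give continuum many different temporal logics.
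\end{abstract}

\section{Introduction}

The order of events carries almost all the geometry of a relativistic spacetime. By a theorem of Hawking, King, McCarthy and Malament \cite{HKM76,Mal77}, with two or more space dimensions it fixes the topology, the smooth structure, and the metric up to a conformal factor. A propositional temporal formula sees this order only very coarsely, for it cannot name an event, count events, or measure anything. It is natural to ask how much geometry is left when the order is replaced by its set of validities.

Each spacetime $M$ gives four Kripke frames. Following Hirsch and McLean \cite{HM22}, we write $x<y$ if a future-directed causal curve runs from $x$ to $y$ (\emph{lightspeed-or-slower} accessibility) and $x\prec y$ if a timelike one does (\emph{slower-than-light} accessibility). The reflexive closures are $\leq$ and $\preceq$. Formulas are those of Prior's language, with Boolean connectives, operators $\mathbf F$ and $\mathbf P$ for `at some accessible later event' and `at some earlier event', and their duals $\mathbf G$ and $\mathbf H$. Throughout, $\lhd$ is a fixed but arbitrary one of the four relations, and $\Log(M)$ is the set of formulas valid on $(M,\lhd)$.

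Without $\mathbf P$, little geometry is visible. Reflexive Minkowski spacetime has the modal logic $\mathbf{S4.2}$ in every dimension \cite{Gol80} (see also \cite{She83}), and with $\prec$ it has the logic $\mathbf{OI.2}$ in every dimension \cite{SS03}. Infinite sets of premises make no difference \cite{Suz26}. With both operators, the logics for one space dimension are PSPACE-complete \cite{HR18,HM18}, and there are formulas separating one space dimension from two \cite{HR18}. Hirsch and McLean proved EXPTIME-hardness in higher dimensions and asked whether formulas separate two space dimensions from three \cite{HM22}. For curved spacetimes, Lewis and van der Schaaf \cite{LS26} relate modal axioms to causality conditions. They observe that the modal logic does not characterise the spacetime, and suggest that a richer language, together with Malament's theorem, might say more.

In this paper we show that, for a large class of spacetimes, Prior's language loses nothing. We call a spacetime a \emph{closed universe} if it is conformal to the future of a compact spacelike Cauchy surface of dimension at least two. It \emph{has horizons} if, for some $r>0$, the past of each event misses a ball of radius $r$ in that surface. Our main result (Theorem~\ref{thm:main}) says that
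\begin{quote}
\emph{two closed universes, one of which has horizons, have the same temporal logic if and only if they are conformally isometric.}
\end{quote}
No symmetry, field equation, or regularity at the future end is assumed. Since the frames are unchanged by conformal rescaling, no stronger conclusion is possible. The theorem also covers noncompact space, given cocompact symmetry and horizons of bounded size, and so includes the flat and hyperbolic Robertson--Walker models of finite conformal lifetime. It does not cover the whole of Minkowski spacetime, and it is false if the horizons are simply omitted.

Our second result (Theorem~\ref{thm:slab}) concerns closed universes that also end at a smooth spacelike surface. For these, horizons are needed only in the universal cover, where they are automatic if the fundamental group is infinite. Under that hypothesis on $M$, we moreover have $\Log(N)\subseteq\Log(M)$ if and only if $M$ is a bounded morphic image of $N$. In this respect these continuous frames behave like finite ones.

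Our starting point is the device, used in \cite{HM22}, of replacing an event by the disc that its past cuts from a spatial plane. Section~\ref{sec:shadows} studies the curved analogues of these discs, which we call shadows. In Section~\ref{sec:formulas}, formulas in the style of Jankov and Fine \cite{Jan63,Fin74} give approximate bounded morphisms. These converge on the initial surface, because three shadows through one point must overlap. In Section~\ref{sec:reconstruction} we show that a suitable limit extends to an isomorphism. Section~\ref{sec:slabs} proves the second result, Section~\ref{sec:flat} treats some flat examples, and Section~\ref{sec:problems} poses open problems.

\section{Universes and their shadows}\label{sec:shadows}

Conformal isometries are always understood to preserve time orientation, so they are isomorphisms of all four frames. We use the following converse. For its statement in arbitrary dimension, see \cite[Theorem~2.13]{Bra25}.

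\begin{theorem}[\cite{HKM76,Mal77}]\label{thm:HKMM}
A bijection that preserves and reflects $\prec$, between distinguishing spacetimes of the same dimension at least three, is a smooth conformal isometry.
\end{theorem}

All our spacetimes have a time function and are therefore distinguishing.

Let $\Sigma$ be a connected manifold without boundary, of dimension $m\geq2$, and let $0<T\leq\infty$. Let $g_t$ be Riemannian metrics on $\Sigma$ depending smoothly on $t\in[0,T)$. Give $\overline M=[0,T)\times\Sigma$ the metric $-dt^2+g_t$, with $t$ increasing to the future. We identify $\Sigma$ with the \emph{initial surface} $\{0\}\times\Sigma$. Distances in $\Sigma$, and closed balls $B(s,r)$, refer to $g_0$. The point $(t,s)$ lies \emph{over} a set $A\subseteq\Sigma$ if $s\in A$. The \emph{shadow} of $x\in\overline M$ is
\[S(x)=\{s\in\Sigma\mid s\leq x\}.\]

\begin{definition}
The spacetime $M=(0,T)\times\Sigma$, or any spacetime conformally isometric to it, is a \emph{universe} if the following hold.
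\begin{enumerate}[(U1)]
\item There is a compact $Q\subseteq\Sigma$ whose translates cover $\Sigma$, under the group $\Gamma$ of diffeomorphisms of $\Sigma$ that preserve every $g_t$.
\item There is a constant $D$ bounding the diameters of all shadows.
\end{enumerate}
It is \emph{closed} if $\Sigma$ is compact. It \emph{has horizons} if there is $r>0$ such that each shadow is disjoint from some ball of radius $r$.
\end{definition}

For compact $\Sigma$, conditions (U1) and (U2) are vacuous. For noncompact $\Sigma$, they imply that $M$ has horizons. By the splitting theorem of \cite{BS06}, the chronological future of a compact smooth spacelike Cauchy surface of dimension at least two, in any globally hyperbolic spacetime, is a closed universe. The initial surface is not part of the frame, and the conformal factor may degenerate there, as it does at a big bang. For example, a Robertson--Walker spacetime of finite conformal lifetime $T$ is a universe with horizons if space is Euclidean or hyperbolic, or if space is the unit sphere and $T<\pi$.

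\begin{theorem}\label{thm:main}
Let $M$ and $N$ be universes, and suppose $M$ has horizons. For each of the four accessibility relations, $\Log(M)=\Log(N)$ if and only if $M$ and $N$ are conformally isometric.
\end{theorem}

The proof is completed in Section~\ref{sec:reconstruction}. We first collect some geometry. By (U1), the metric $g_0$ is complete, and for $t_0<T$ the metrics $g_t$ with $t\leq t_0$ are uniformly equivalent to it. Thus $M$ is globally hyperbolic. The first two of the following facts are standard \cite[Chapters 10 and 14]{ONe83}. They hold on all of $\overline M$, since the metric extends smoothly a little below $t=0$.
\begin{enumerate}[(F1)]
\item The relation $\prec$ is open and $\leq$ is closed. If $x\prec y\leq z$ or $x\leq y\prec z$, then $x\prec z$.
\item If $x<y$ but $x\not\prec y$, then every causal curve from $x$ to $y$ is a null geodesic, without corners.
\item For $0<t_0<T$ there are $a,b>0$ such that $B(s,at)\subseteq S(t,s)\subseteq B(s,bt)$ whenever $t\leq t_0$.
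\item For each bounded $A\subseteq\Sigma$ there is $n$ such that any two points of $M$ over $A$ are the ends of a zigzag $x_0\prec x_1\succ x_2\prec\dots\succ x_{2n}$ in $M$.
\end{enumerate}
Fact (F3) follows from the uniform equivalence. For (F4), note that two points of a vertical line have a common successor, and so do two sufficiently close points of a fixed time slice.

Convergence of nonempty compact subsets of $\Sigma$ is always in the Hausdorff distance $d_H$. The nonempty compact subsets of a closed ball form a compact space. Shadows increase along $\leq$, so (F3) gives
\begin{equation}\label{eq:shrink}
S(x_k)\to\{s\}\iff x_k\to s\qquad(s\in\Sigma).
\end{equation}

Let $\widehat M$ be the closure of $\{S(x)\mid x\in M\}$. Then $M$ has horizons if and only if $\Sigma\notin\widehat M$. By (F3), a member of $\widehat M$ is a singleton or has nonempty interior. No finite set disconnects $\Sigma$, as $m\geq2$. Hence we have a fifth fact.
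\begin{enumerate}[(F5)]
\item[(F5)] If $M$ has horizons, then each member of $\widehat M$ is a singleton or has infinite boundary.
\end{enumerate}

\begin{lemma}\label{lem:half}
Let $s\in\Sigma$ and $s<x$. There is a unit vector $e\in T_s\Sigma$ such that every smooth curve in $\Sigma$ leaving $s$ with a velocity $w$ satisfying $\langle w,e\rangle>0$ immediately enters $\{z\mid z\prec x\}$. If $s\not\prec x$, we may take for $e$ the initial spatial direction of any null geodesic from $s$ to $x$.
\end{lemma}

\begin{proof}
If $s\prec x$, any $e$ will do. Otherwise take a null geodesic from $s$ to $x$, with initial velocity $(1,e)$, and a point $x'\neq s$ on it, inside a convex normal neighbourhood of $s$. Let $q(z)$ be the Lorentzian square of $\exp_{x'}^{-1}(z)$. Then $q(s)=0$, and by the Gauss lemma the gradient of $q$ at $s$ is a negative multiple of $(1,e)$. So $q$ becomes negative along the given curve, whose points near $s$ therefore satisfy $z\prec x'\leq x$.
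\end{proof}

In particular, for $x\in M$, each point of $S(x)$ is a limit of $\prec$-predecessors of $x$ in $\Sigma$, and hence also of $\prec$-predecessors of $x$ in $M$.

\begin{lemma}\label{lem:three}
If $s\in\Sigma$ and $s<x_1,x_2,x_3$, then two of the $x_i$ have a common $\prec$-predecessor in $M$.
\end{lemma}

\begin{proof}
Take unit vectors $e_1,e_2,e_3$ from Lemma~\ref{lem:half}. Two of them, say $e_i$ and $e_j$, are not opposite. A curve with velocity $e_i+e_j$ then enters the chronological pasts of both $x_i$ and $x_j$. The intersection of these pasts is open, so it meets $M$.
\end{proof}

The next lemma says that an event can be recovered from its shadow. A similar use of corners identifies events from their earliest light observations in work of Kurylev, Lassas and Uhlmann \cite{KLU18}.

\begin{lemma}\label{lem:embed}
The map $S$ is continuous on $\overline M$. If $M$ has horizons, then $S(x_k)\to S(x)$ implies $x_k\to x$, for all $x_k,x\in\overline M$. In that case $S$ is a homeomorphism from $M$ onto a dense open subset of $\widehat M$.
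\end{lemma}

\begin{proof}
By \eqref{eq:shrink} we need only consider $x\in M$. Suppose $x_k\to x$. By (F1), any limit of points of the sets $S(x_k)$ lies in $S(x)$, and any $s\prec x$ in $\Sigma$ eventually lies in $S(x_k)$. Such $s$ are dense in $S(x)$, so $S(x_k)\to S(x)$.

Now assume $M$ has horizons, and let $K=S(x)$. Call $s\in K$ \emph{exposed} if it is a nearest point of $K$ to some $o\notin K$. Exposed points are dense in $\partial K$, so by (F5) there are two of them, $s_1\neq s_2$. Let $\nu_i$ be the initial direction of a shortest path from $s_i$ to the corresponding $o$. A curve leaving $s_i$ with velocity $w$, where $\langle w,\nu_i\rangle>0$, moves nearer to $o$ and so leaves $K$. Let $\gamma_i$ be the maximal null geodesic from $s_i$ with initial velocity $(1,-\nu_i)$. We claim that
\begin{equation}\label{eq:generator}
s_i<z\text{ and }S(z)\subseteq K\implies z\in\gamma_i.
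\end{equation}
Indeed $s_i\not\prec z$, as $s_i\in\partial K$, so a null geodesic runs from $s_i$ to $z$, in direction $e$ say. By Lemma~\ref{lem:half}, no $w$ has positive inner product with both $e$ and $\nu_i$. Hence $e=-\nu_i$.

It follows that $x$ is the only point $z$ with $s_1,s_2\in S(z)\subseteq K$. For each such point lies on both $\gamma_1$ and $\gamma_2$, which have different directions wherever they meet. If there were two such points $z<z'$, we could follow $\gamma_1$ to $z$ and then $\gamma_2$ to $z'$. By (F2) this gives $s_1\prec z'$, contradicting $s_1\in\partial K$.

Suppose $S(x_k)\to K$, and let $t(x)<\tau<T$. Assume that $t(x_k)\geq\tau$ for infinitely many $k$. Take causal curves to these $x_k$ from points of $\Sigma$ tending to $s_1$. Their crossings of time $\tau$ accumulate at a point $z$ with $s_1<z$ and $S(z)\subseteq K$. By \eqref{eq:generator}, this $z$ lies on $\gamma_1$ beyond $x$. So $s_2<x<z$, contradicting the previous paragraph. Hence the $x_k$ stay in a compact subset of $\overline M$. Each of their accumulation points has shadow $K$, and so equals $x$.

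Finally, a dense locally compact subspace of a Hausdorff space is open.
\end{proof}

\section{From formulas to maps of the initial surface}\label{sec:formulas}

In this section we turn an inclusion $\Log(N)\subseteq\Log(M)$ into a continuous map from $\Sigma_N$ to $\Sigma_M$. Subscripts show which universe an object belongs to.

A \emph{colouring} of $M$ is a map $c$ from $M$ onto a finite set. The \emph{$c$-type} of $x\in M$ is the triple
\[\bigl(c(x),\ \{c(x')\mid x\lhd x'\},\ \{c(x')\mid x'\lhd x\}\bigr).\]
Any function $\pi\colon N\to M$ gives a colouring $c\pi$ of $N$. We say $\pi$ is \emph{$c$-correct at $y$} if the $c\pi$-type of $y$ equals the $c$-type of $\pi y$. It is \emph{$c$-correct over} $A\subseteq\Sigma_N$ if this holds at every $y\in N$ over $A$. Correctness for a colouring implies correctness for all coarser ones.

\begin{lemma}\label{lem:formula}
Let $M$ and $N$ be universes with $\Log(N)\subseteq\Log(M)$. Let $c$ be a colouring of $M$, let $x_0\in M$, and let $A\subseteq\Sigma_N$ be bounded. Then some $\pi\colon N\to M$ is $c$-correct over $A$ and sends a point over $Q_N$ to $x_0$.
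\end{lemma}

\begin{proof}
Choose satisfiable Boolean formulas $\alpha_i$, one for each colour $i$, that are mutually exclusive and jointly exhaustive. For a type $\tau=(i,U,V)$, let
\[\chi_\tau:=\alpha_i\wedge\bigwedge_{j\in U}\mathbf F\alpha_j\wedge\bigwedge_{j\notin U}\neg\mathbf F\alpha_j\wedge\bigwedge_{j\in V}\mathbf P\alpha_j\wedge\bigwedge_{j\notin V}\neg\mathbf P\alpha_j.\]
Let $\theta$ be the disjunction of the $\chi_\tau$ over the types occurring in $M$, and let $\tau_0$ be the type of $x_0$. Take $n$ from (F4) for the set $A\cup Q_N$. The formula
\[\chi_{\tau_0}\wedge(\mathbf{GH})^n\theta\]
is satisfiable in $M$, using a valuation that makes each $\alpha_i$ define colour $i$. It is therefore true at some $y_0\in N$ under some valuation. After applying an element of $\Gamma_N$, we may assume $y_0$ lies over $Q_N$. Then $\theta$ holds at every point over $A$.

If $y$ satisfies a disjunct $\chi_\tau$ of $\theta$, let $\pi y$ be a point of type $\tau$, choosing $\pi y_0=x_0$. For any other $y$, let $\pi y$ be a point of the colour $i$ for which $y\models\alpha_i$. Then $\alpha_i$ defines colour $i$ of $c\pi$, so $\pi$ is $c$-correct wherever $\theta$ holds.
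\end{proof}

For the rest of this section, $M$ has horizons. Fix $o\in\Sigma_M$. Choose successively finer colourings $c_1,c_2,\dots$ of $M$ such that $c_j$ is constant on the points not over $B(o,j)$, and
\begin{equation}\label{eq:fine}
x\text{ is over }B(o,j)\text{ and }c_j(x)=c_j(x')\implies d_H(S(x),S(x'))<1/j.
\end{equation}
This is possible because the shadows of points over $B(o,j)$ form a totally bounded set.

A sequence of points in a universe is \emph{tame} if it lies over a bounded set. (Its time coordinates may tend to $T$.) We write $x_k\approx x'_k$ if $d_H(S(x_k),S(x'_k))\to0$. Relations between terms of sequences are only required to hold for all large $k$.

\begin{definition}
Maps $\pi_k\colon N\to M$ form an \emph{approximating sequence} if
\begin{enumerate}[(a)]
\item for each $j$ and each bounded $A$, the map $\pi_k$ is $c_j$-correct over $A$ for all large $k$;
\item there is a tame sequence $(y_k)$ such that $(\pi_ky_k)$ is tame.
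\end{enumerate}
The sequence \emph{converges} to a continuous map $\varphi\colon\Sigma_N\to\Sigma_M$ if, for every tame $(y_k)$,
\begin{equation}\label{eq:converge}
d_H\bigl(S(\pi_ky_k),\varphi[S(y_k)]\bigr)\to0.
\end{equation}
\end{definition}

Equivalently, the convergence is uniform over each bounded set. Note that subsequences of approximating sequences are approximating.

\begin{lemma}\label{lem:rules}
Let $(\pi_k)$ be approximating and $(y_k)$ tame. Then $(\pi_ky_k)$ is tame, and the following hold, together with their time reversals.
\begin{description}
\item[(Forth)] If $y'_k\prec y_k$ in $N$, there are $x_k\leq\pi_ky_k$ in $M$ with $x_k\approx\pi_ky'_k$.
\item[(Back)] If $x_k\prec\pi_ky_k$ in $M$, there are $y'_k\leq y_k$ in $N$ with $x_k\approx\pi_ky'_k$.
\end{description}
\end{lemma}

\begin{proof}
First suppose $(\pi_ky_k)$ is tame. Choose $j(k)\to\infty$ such that $\pi_k$ is $c_{j(k)}$-correct at $y_k$. In either rule, correctness supplies the missing point, with $x_k$ and $\pi_ky'_k$ of the same colour. By (U2) the sequence $(x_k)$ is tame, so \eqref{eq:fine} gives $x_k\approx\pi_ky'_k$.

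In particular, the property of having a tame image passes from $(y_k)$ to any sequence of $\prec$-predecessors or of $\prec$-successors. By (b) and (F4), every tame sequence has this property.
\end{proof}

The next proposition is the heart of the argument. The danger is that smaller and smaller regions of $N$ might be spread over a fixed part of $M$.

\begin{proposition}\label{prop:compact}
Every approximating sequence has a convergent subsequence.
\end{proposition}

\begin{proof}
Let $W$ be a countable dense subset of $N$. Pass to a subsequence along which $S(\pi_kw)$ converges for each $w\in W$.

Fix $s\in\Sigma_N$. Choose $w_1\succ w_2\succ\dots\succ s$ in $W$, tending to $s$, and let $L_j=\lim_kS(\pi_kw_j)$. By (Forth) the sets $L_j$ decrease, so they converge to their intersection $L\in\widehat M$. If $y_k\to s$, then for each $j$ we eventually have $y_k\prec w_j$. So (Forth) gives
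\begin{equation}\label{eq:monad}
y_k\to s\implies S(\pi_ky_k)\text{ is eventually inside each neighbourhood of }L,
\end{equation}
and likewise along any subsequence.

\emph{The set $L$ is a singleton.} Suppose not. By (F5), there are distinct $p_1,p_2,p_3\in\partial L$. Let $x_i=(\varepsilon,p_i)$, with $\varepsilon>0$ so small that the three shadows $S(x_i)$ are pairwise disjoint. Each $S(x_i)$ is a neighbourhood of $p_i$, so $S(x_i)\not\subseteq L$.

Let $y_k=w_{j(k)}$, where $j(k)\to\infty$ slowly enough that $S(\pi_ky_k)\to L$. For each $i$ there are $\prec$-predecessors of the points $\pi_ky_k$ that tend to $p_i$. By (Back) and \eqref{eq:shrink}, there are $v_{ik}\leq y_k$ with $\pi_kv_{ik}\to p_i$. Then $v_{ik}\to s$, and eventually $\pi_kv_{ik}\prec x_i$. The reversal of (Back) now gives
\[z_{ik}\geq v_{ik}\quad\text{with}\quad S(\pi_kz_{ik})\to S(x_i).\]

If $t(z_{ik})$ tended to $0$ along a subsequence, then $z_{ik}$ would tend to $s$ along it, and \eqref{eq:monad} would give $S(x_i)\subseteq L$. So there is $\lambda>0$ with $t(z_{ik})>\lambda$ for each $i$ and all large $k$. Take causal curves from $v_{ik}$ to $z_{ik}$. Along a subsequence, their crossings of time $\lambda$ converge to points $z_1,z_2,z_3>s$.

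By Lemma~\ref{lem:three}, some $w\in N$ satisfies $w\prec z_i$ and $w\prec z_{i'}$ with $i\neq i'$. Far enough along the subsequence, $w\prec z_{ik}$ and $w\prec z_{i'k}$. By (Forth), the nonempty set $S(\pi_kw)$ then lies in arbitrarily small neighbourhoods of both $S(x_i)$ and $S(x_{i'})$. These are disjoint compact sets, so we have a contradiction.

\emph{The limit map.} Let $\varphi(s)$ be the unique point of $L$. By \eqref{eq:monad} and \eqref{eq:shrink},
\begin{equation}\label{eq:boundary}
y_k\to s\implies\pi_ky_k\to\varphi(s).
\end{equation}
If $s'\in\Sigma_N$ and $s'\prec w_j$, then \eqref{eq:boundary} for $s'$ and (Forth) give $\varphi(s')\in L_j$. Such $s'$ form a neighbourhood of $s$, so $\varphi$ is continuous.

\emph{Convergence.} By compactness, it suffices to show that $\varphi[K]=K'$ whenever $S(y_k)\to K$ and $S(\pi_ky_k)\to K'$ along a subsequence. Given $s\in K$, choose $v_k\prec y_k$ tending to $s$. Then \eqref{eq:boundary} and (Forth) give $\varphi(s)\in K'$. Conversely, given $p\in K'$, use (Back) as before to find $v_k\leq y_k$ with $S(\pi_kv_k)\to\{p\}$. Choose $v'_k\prec v_k$ with $t(v'_k)\to0$. A subsequence of $(v'_k)$ tends to some $s\in K$, and \eqref{eq:boundary} and (Forth) give $\varphi(s)=p$.
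\end{proof}

\begin{lemma}\label{lem:limit}
Let an approximating sequence $(\pi_k)$ converge to $\varphi$.
\begin{enumerate}[(i)]
\item If $K\in\widehat N$, then $\varphi[K]\in\widehat M$.
\item If $\varphi(s)\prec x$, then $S(x)=\varphi[K]$ for some $K\in\widehat N$ containing $s$.
\item There is $\rho>0$, depending only on $M$, with $\varphi[B(s,nD_N)]\supseteq B(\varphi(s),n\rho)$ for all $s\in\Sigma_N$ and $n\in\mathbb N$. In particular, $\varphi$ is surjective.
\item The universe $N$ has horizons.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (i) follows from \eqref{eq:converge}. For (ii), let $y_k\to s$. Then $\pi_ky_k\to\varphi(s)\prec x$, so there are $z_k\geq y_k$ with $S(\pi_kz_k)\to S(x)$. Take for $K$ any accumulation point of the sets $S(z_k)$.

For (iii), fix $t_0\in(0,T_M)$, and by (F3) take $\rho$ with $B(p,\rho)\subseteq S(t_0,p)$ for all $p$. The case $n=1$ follows from (ii), and the general case by induction along a shortest path. For (iv), if $\Sigma_N\in\widehat N$, then $\Sigma_M\in\widehat M$ by (i) and (iii).
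\end{proof}

\section{Reconstruction of the spacetime}\label{sec:reconstruction}

A limit $\varphi$ need not be injective, since $N$ might, for example, cover $M$. To exploit the opposite inclusion of logics, we single out a class of limits that is closed under composition.

Let $M$ have horizons and let $c$ be a colouring of $M$. A continuous map $\varphi\colon\Sigma_N\to\Sigma_M$ is \emph{$c$-admissible} if, for every $j$, every bounded $A$ and every $\varepsilon>0$, some $\pi\colon N\to M$ is both $c$-correct and $c_j$-correct over $A$ and satisfies
\begin{equation}\label{eq:admissible}
d_H\bigl(S(\pi y),\varphi[S(y)]\bigr)<\varepsilon\quad\text{for all }y\text{ over }A.
\end{equation}
It is \emph{admissible} if it is $c$-admissible for every $c$. In this last definition the $c_j$ may be ignored, as they can be absorbed into $c$. Every $c$-admissible map is the limit of an approximating sequence.

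\begin{lemma}\label{lem:admissible}
Let $M$ and $N$ be universes, and let $M$ have horizons.
\begin{enumerate}[(i)]
\item For compact $E\subseteq\Sigma_N$ and $E'\subseteq\Sigma_M$, the $c$-admissible maps with $\varphi[E]\cap E'\neq\emptyset$ form a compact set under locally uniform convergence. Hence so do the admissible ones.
\item If $\Log(N)\subseteq\Log(M)$, there is an admissible map $\Sigma_N\to\Sigma_M$.
\item A composite of admissible maps is admissible.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The topology is metrisable, so consider a sequence $(\varphi_k)$ of such maps. Choose a witness $\pi_k$ for $\varphi_k$ with $j=k$, with $\varepsilon=1/k$, and with $A$ the ball of radius $k$ about a fixed point. These witnesses form an approximating sequence, where (b) follows from $\varphi_k[E]\cap E'\neq\emptyset$. By Proposition~\ref{prop:compact} we may assume that it converges. Its limit $\varphi$ is $c$-admissible.

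If $s_k\to s$, choose $y_k\to s$ with $s_k\in S(y_k)$. Then $S(\pi_ky_k)\to\{\varphi(s)\}$, and so $\varphi_k(s_k)\to\varphi(s)$ by \eqref{eq:admissible}. Thus $\varphi_k\to\varphi$ locally uniformly, and $\varphi[E]$ meets $E'$.

(ii) Fix $x_0\in M$, and let $\mathcal A_c$ be the compact set in (i), for $E=Q_N$ and $E'=S(x_0)$. Apply Lemma~\ref{lem:formula} to the common refinement of $c$ and $c_k$, over the ball of radius $k$. This gives an approximating sequence, and the limit of any convergent subsequence belongs to $\mathcal A_c$. So each $\mathcal A_c$ is nonempty. Finitely many colourings have a common refinement, so the sets $\mathcal A_c$ have the finite intersection property. Any member of their intersection is admissible.

(iii) Let $\psi\colon\Sigma_{N'}\to\Sigma_N$ and $\varphi\colon\Sigma_N\to\Sigma_M$ be admissible. Suppose we are given $c$, a bounded $A'\subseteq\Sigma_{N'}$, and $\varepsilon$. Choose a compact $A\subseteq\Sigma_N$ containing the $1$-neighbourhood of $\psi[S(z)]$ for all $z$ over $A'$. Take a witness $\pi$ for $\varphi$ with data $(c,A,\varepsilon/2)$. Choose $\delta\in(0,1)$ such that $\varphi$ sends points of $A$ within $\delta$ of each other to points within $\varepsilon/2$. Then take a witness $\pi'$ for $\psi$ with data $(c\pi,A',\delta)$.

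If $z$ is over $A'$, then $\pi'z$ is over $A$. So the $c\pi\pi'$-type of $z$ equals the $c\pi$-type of $\pi'z$, which equals the $c$-type of $\pi\pi'z$. The triangle inequality gives \eqref{eq:admissible} for $\pi\pi'$ and $\varphi\psi$.
\end{proof}

The following is a variant of the classical fact that a nonexpanding surjection of a compact metric space is an isometry \cite{FH36}.

\begin{lemma}\label{lem:powers}
Let $\gamma$ be a continuous self-map of a locally compact metric space. Suppose that every sequence of powers of $\gamma$ has a locally uniformly convergent subsequence. Suppose also that for each point $p$ there is a compact set meeting $\gamma^{-n}(p)$ for all $n$. Then $\gamma$ is injective.
\end{lemma}

\begin{proof}
Let $\gamma(p)=\gamma(q)$. Choose $p_n$ and $q_n$ in a fixed compact set with $\gamma^n(p_n)=p$ and $\gamma^n(q_n)=q$. Along a subsequence, $p_n\to p_*$, $q_n\to q_*$ and $\gamma^n\to\gamma_*$, so $\gamma_*(p_*)=p$ and $\gamma_*(q_*)=q$. For $n'>n$ we have $\gamma^{n'}(p_n)=\gamma^{n'}(q_n)$. Hence $\gamma_*(p_n)=\gamma_*(q_n)$ for every $n$, and in the limit $p=q$.
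\end{proof}

\begin{proposition}\label{prop:injective}
If $N$ has horizons, every admissible map $\alpha\colon\Sigma_N\to\Sigma_N$ is injective.
\end{proposition}

\begin{proof}
The admissible self-maps form a monoid $\mathcal A$ containing $\Gamma_N$. Every nonempty closed $\mathcal A$-invariant subset of $\Sigma_N$ meets the compact set $Q_N$. So by Zorn's lemma there is a minimal such set $Y$. Let $s\in Y$. The set $\{\beta\alpha(s)\mid\beta\in\mathcal A\}\subseteq Y$ is invariant, and is closed by Lemma~\ref{lem:admissible}(i), so it equals $Y$. Thus some $\gamma=\beta\alpha$ fixes $s$.

All powers of $\gamma$ are admissible and fix $s$. Lemma~\ref{lem:admissible}(i) and Lemma~\ref{lem:limit}(iii) therefore give the two hypotheses of Lemma~\ref{lem:powers}. So $\gamma$ is injective, and hence so is $\alpha$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Conformally isometric spacetimes have isomorphic frames. For the converse, suppose $\Log(M)=\Log(N)$. By Lemma~\ref{lem:admissible}(ii) there is an admissible $\varphi\colon\Sigma_N\to\Sigma_M$. By Lemma~\ref{lem:limit}(iv), the universe $N$ has horizons, so there is also an admissible $\psi\colon\Sigma_M\to\Sigma_N$. Proposition~\ref{prop:injective}, applied to $\psi\varphi$, shows that $\varphi$ is injective. By Lemma~\ref{lem:limit}(iii) it is then bijective and proper, and so is a homeomorphism. In particular, $M$ and $N$ have the same dimension.

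By Lemma~\ref{lem:limit}(i) and (ii), the map $K\mapsto\varphi[K]$ is a homeomorphism from $\widehat N$ onto $\widehat M$. So Lemma~\ref{lem:embed} exhibits $N$ and $M$ as dense open subsets of a single space, and their intersection is dense in each. In other words, the equation
\[S(hy)=\varphi[S(y)]\]
defines a homeomorphism $h$ from a dense set $N_0\subseteq N$ onto a dense set $M_0\subseteq M$.

Take an approximating sequence $(\pi_k)$ converging to $\varphi$, and let $y\in N_0$. Then $S(\pi_ky)\to S(hy)$, so $\pi_ky\to hy$ by Lemma~\ref{lem:embed}.

Suppose $y'\prec y$ in $N$. By (Forth) there are $x_k\leq\pi_ky$ with $S(x_k)\to\varphi[S(y')]$. The $x_k$ lie in a compact subset of $\overline M$, so they accumulate at some $x'\leq hy$ with $S(x')=\varphi[S(y')]$. This shadow is not a singleton, so $x'\in M$. Hence $y'\in N_0$ and $hy'\leq hy$.

Suppose instead that $x'\prec hy$ in $M$. Eventually $x'\prec\pi_ky$, so by (Back) there are $y_k\leq y$ with $S(\pi_ky_k)\to S(x')$. They accumulate at some $y'\leq y$ with $\varphi[S(y')]=S(x')$. As before $y'\in N$. Hence $x'\in M_0$ and $h^{-1}x'\leq y$.

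Thus $N_0$ and $M_0$ are closed under $\prec$-predecessors. Being dense, they meet the chronological future of every point, so $N_0=N$ and $M_0=M$. We have also shown that the homeomorphisms $h$ and $h^{-1}$ carry $\prec$ into $\leq$. By (F1), the relation $\prec$ is the interior of $\leq$, so both maps preserve $\prec$. By Theorem~\ref{thm:HKMM}, the map $h$ is a conformal isometry.
\end{proof}

\section{Closed slabs and bounded morphisms}\label{sec:slabs}

A \emph{closed slab} is a closed universe with $T<\infty$ whose metrics $g_t$ extend to a smooth Riemannian family on $[0,T]$. The part of a closed universe before any given time is an example. The universal cover $\widetilde M$ of a closed slab $M$ is a universe. It has horizons if $M$ does, and also whenever the fundamental group of $M$ is infinite, however large $T$ may be. Bounded morphisms are meant in the temporal sense: they satisfy the back condition for both the relation and its converse. Surjective ones preserve validity \cite{BRV01}.

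\begin{theorem}\label{thm:slab}
Let $M$ and $N$ be closed slabs, and suppose $\widetilde M$ has horizons. For each of the four accessibility relations,
\begin{enumerate}[(i)]
\item $\Log(N)\subseteq\Log(M)$ if and only if there is a bounded morphism from $N$ onto $M$;
\item $\Log(N)=\Log(M)$ if and only if $M$ and $N$ are conformally isometric.
\end{enumerate}
The map in (i) can be chosen continuous, and a bounded morphism for all four relations at once.
\end{theorem}

We first transfer Lemma~\ref{lem:formula} to the covers. Call $\tilde\pi\colon\widetilde N\to\widetilde M$ \emph{equivariant} if for each deck transformation $\sigma$ of $\widetilde N$ there is a deck transformation $\sigma'$ of $\widetilde M$ with $\tilde\pi\sigma=\sigma'\tilde\pi$.

\begin{lemma}\label{lem:cover}
Let $M$ and $N$ be closed slabs with $\Log(N)\subseteq\Log(M)$. Let $\tilde c$ be a colouring of $\widetilde M$ that is constant except over a bounded set. Then there is an equivariant $\tilde\pi\colon\widetilde N\to\widetilde M$ that is $\tilde c$-correct everywhere, and remains so when followed by any deck transformation.
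\end{lemma}

\begin{proof}
Measure distances in $M$ and $\widetilde M$ using $dt^2+g_0$. The length of a causal curve is at most a constant times its duration. Constants in $O(\varepsilon)$ will depend only on $M$. We take $\varepsilon$ small compared with the injectivity radius of $g_0$, so that over a set of diameter $O(\varepsilon)$ the cover splits into sheets that are much more than $O(\varepsilon)$ apart.

A \emph{step} is a pair $x\lhd x'$ whose times differ by at most $\varepsilon$. Then $x\lhd x'$ if and only if $x'$ is reached from $x$ in $j$ steps, for some $1\leq j\leq J:=\lceil T_M/\varepsilon\rceil$. For $x\in\widetilde M$, let $U_j(x)$ be the set of colours reached from $x$ in exactly $j$ steps. The \emph{profile} of $x$ consists of $U_0(x),\dots,U_J(x)$ and their analogues for the past. Profiles are constant except over a bounded set.

Partition $M$ into finitely many pieces of diameter less than $\varepsilon$. Let $c(x)$ record the piece containing $x$ and the profile of its lift in each sheet over that piece. Only finitely many sheets matter, so $c$ is a colouring. By construction,
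\begin{equation}\label{eq:profile}
\begin{gathered}
\text{two points of $\widetilde M$ at distance $O(\varepsilon)$ have the same profile}\\
\text{if their projections have the same colour.}
\end{gathered}
\end{equation}

By Lemma~\ref{lem:formula}, some $\pi\colon N\to M$ is $c$-correct everywhere. If $y\lhd y'$, then $\pi y'$ is within $\varepsilon$ of a point $\geq\pi y$. It follows that
\begin{equation}\label{eq:between}
\begin{gathered}
\text{if $y\lhd y'$ and $t(\pi y')\leq t(\pi y)+O(\varepsilon)$, then $\pi$ sends $y'$,}\\
\text{and every $w$ with $y\lhd w\lhd y'$, to within $O(\varepsilon)$ of $\pi y$.}
\end{gathered}
\end{equation}

\emph{Lifting $\pi$.} We claim that each $y$ has some $y^+\succ y$ with $t(\pi y^+)\leq t(\pi y)+O(\varepsilon)$. If $T_M-t(\pi y)=O(\varepsilon)$, any $y^+$ will do. Otherwise, correctness gives $y_0\rhd y$ whose image has the colour of the point $2\varepsilon$ vertically above $\pi y$. So $y_0\neq y$, and if $y\prec y_0$ we are done. If not, then $\lhd$ is $<$ or $\leq$, and we fix a null geodesic through $y$ and $y_0$. Take two simultaneous $\prec$-successors of $\pi y_0$, at a time $O(\varepsilon)$ later, whose distance is a sufficiently large multiple of $\varepsilon$. Correctness gives $y_1,y_2\rhd y_0$ whose images have their colours. By \eqref{eq:between}, the points $y_1$ and $y_2$ are distinct and causally incomparable. So they are not both on the fixed geodesic, and by (F2) one of them serves as $y^+$.

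Symmetrically there is a suitable $y^-\prec y$. By \eqref{eq:between}, the neighbourhood $\{w\mid y^-\prec w\prec y^+\}$ of $y$ has image of diameter $O(\varepsilon)$. On this neighbourhood $\pi$ has one lift into each sheet. Two such local lifts that agree at a point agree on their whole common domain, so their germs form a covering space of $N$. A section over $\widetilde N$ gives a map $\tilde\pi\colon\widetilde N\to\widetilde M$ that lifts $\pi$ and locally varies by $O(\varepsilon)$. A section is determined by one value, so $\tilde\pi$ is equivariant. We check that every such lift is correct for the future; the past is symmetric.

\emph{No new colours appear.} Let $y\lhd y'$ in $\widetilde N$, and first suppose $\tilde\pi y$ and $\tilde\pi y'$ are at distance $O(\varepsilon)$. By correctness, the projection of $\tilde\pi y$ has a $\lhd$-successor of the same colour as the projection of $\tilde\pi y'$. The connecting curve has length $O(\varepsilon)$. Lifting it and using \eqref{eq:profile}, we obtain a $\lhd$-successor of $\tilde\pi y$ with the profile of $\tilde\pi y'$. So the colours of $\tilde\pi y'$ and of all its successors occur among the successors of $\tilde\pi y$. For arbitrary $y\lhd y'$ the same conclusion follows by subdividing a connecting curve.

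\emph{No colours are lost.} We show by induction on $j\leq J$ that if $i\in U_j(\tilde\pi y)$, then a $\lhd$-chain of length $j$ leads from $y$ to a point whose image has colour $i$. The case $j=0$ is trivial. Otherwise take a step $\tilde\pi y\lhd x$ with $i\in U_{j-1}(x)$. Use correctness in $N$ and lift the resulting curve. This gives $y'\rhd y$ such that the projections of $\tilde\pi y'$ and $x$ have the same colour. By \eqref{eq:between}, the image of the curve under $\pi$ has diameter $O(\varepsilon)$, so along it $\tilde\pi$ stays in one sheet. Hence $\tilde\pi y'$ is within $O(\varepsilon)$ of $x$. By \eqref{eq:profile} we have $i\in U_{j-1}(\tilde\pi y')$, and the induction hypothesis applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:slab}]
Only the left-to-right implications need proof. Write $M^*=[0,T_M]\times\Sigma_M$, and use the same notation for $N$ and for the covers. We may continue the metrics slightly beyond the final time. By continuity of shadows, a sufficiently short continuation of $\widetilde M$ still has horizons. So by Lemma~\ref{lem:embed}, the map $S$ is a homeomorphism from $\widetilde M^*$ onto the closure of the set of shadows of $\widetilde M$.

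Assume $\Log(N)\subseteq\Log(M)$. Apply Lemma~\ref{lem:cover} to the colourings $c_k$ of $\widetilde M$, and use deck transformations to keep the images of one point tame. This gives an approximating sequence $(\tilde\pi_k)$, which we may assume converges to some $\varphi$. Define a continuous map $f\colon\widetilde N^*\to\widetilde M^*$ by
\[S(fy)=\varphi[S(y)].\]
Then $\tilde\pi_ky_k\to fy$ whenever $y_k\to y$. For a deck transformation $\sigma$, write $\tilde\pi_k\sigma=\sigma_k\tilde\pi_k$. By tameness the $\sigma_k$ take only finitely many values, so $f$ is equivariant.

Taking limits in (Forth) and (Back), we obtain the following for $\widetilde N^*$ and $\widetilde M^*$.
\begin{enumerate}[(A)]
\item If $y'\leq y$, then $fy'\leq fy$.
\item If $x\leq fy$, then $x=fy'$ for some $y'\leq y$; and likewise with time reversed.
\end{enumerate}
The rules give (A) directly for interior points $y'\prec y$, and (B) for interior points $x\prec fy$. The general cases follow by approximation, using the compactness of causal pasts and futures. It remains to prove strict versions of (A).

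If $t(x)>0$, then a \emph{short segment} at $x$ is a past-directed null geodesic from $x$ to a point $b$ at time $t(x)-a$, where $a>0$ is fixed and small enough that we can work in a convex normal neighbourhood of $x$. Such a segment equals $\{z\mid b\leq z\leq x\}$, and different short segments meet only at $x$. There are uncountably many of them, as $m\geq2$.

\emph{If $y<y'$ in $\widetilde N$, then $fy<fy'$.} Suppose $fy=fy'=x$. Since (A) and (B) are symmetric in time, we may assume $t(x)>0$. For the endpoint $b$ of each short segment at $x$, choose $b'\leq y$ with $fb'=b$. The points $b$ are pairwise incomparable, and so by (A) are the points $b'$. Fix a causal curve from $y$ to $y'$. By (F2), any $b'\not\prec y'$ lies on a null geodesic extending this curve, so there is at most one such $b'$.

For every other $b$, choose $w_b$ in a fixed countable dense set, with $b'\prec w_b\prec y'$, and so close to $b'$ that $fw_b\neq x$. By (A), the point $fw_b$ lies on the segment ending at $b$. So the uncountably many $w_b$ are distinct, which is absurd.

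\emph{If $y\prec y'$ in $\widetilde N$, then $fy\prec fy'$.} Choose $w$ with $y\prec w\prec y'$, so that $fy<fw<fy'$. Fix a causal curve from $fw$ to $fy'$, and a short segment at $fw$ that makes a corner with it. By (B), the endpoint of the segment is $fb'$ for some $b'<w$. On a causal curve from $b'$ to $w$, choose $w'<w$ with $y\prec w'$. Then $fw'$ lies on the segment and differs from $fw$. So $fy\leq fw'\prec fy'$ by (F2).

It follows that $f$ sends interior points to interior points. By (B) it sends boundary points to boundary points. Hence (B) gives the back conditions for $<$ and $\leq$ on the interiors. If $x\prec fy$, choose $y_1\prec y$ so near $y$ that $x\prec fy_1$, and apply (B) at $y_1$. With its time reversal, this gives the back conditions for $\prec$ and $\preceq$. By (F4), the map $f\colon\widetilde N\to\widetilde M$ is onto. Covering projections are bounded morphisms, so the induced map $\bar f\colon N\to M$ is a surjective bounded morphism for all four relations. This proves (i).

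For (ii), note that $\widetilde N$ has horizons by Lemma~\ref{lem:limit}(iv). So we also have maps $\varphi'$ and $f'$ in the opposite direction. Let $e=f'f$ and $\gamma=\varphi'\varphi$. Then $S(ey)=\gamma[S(y)]$, and the bounded morphism $e$ is correct for every colouring. Hence $\gamma$ is admissible.

Choose deck transformations $\sigma_n$ such that the maps $\sigma_n\gamma^n$ send a given point into a fixed compact set. By Lemma~\ref{lem:admissible}, every sequence of these maps has a subsequence converging locally uniformly to an admissible map. The corresponding maps $\sigma_ne^n$ then converge locally uniformly on $\widetilde N^*$, since $S$ is a homeomorphism onto its closed image. So the surjection of the compact space $N^*$ induced by $e$ satisfies the hypotheses of Lemma~\ref{lem:powers}, and is injective. Therefore $f$ induces a homeomorphism $N^*\to M^*$, and $\bar f$ is an isomorphism for $\prec$. Theorem~\ref{thm:HKMM} completes the proof.
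\end{proof}

\section{Flat spacetime frames}\label{sec:flat}

Theorem~\ref{thm:main} already has content for convex regions of Minkowski spacetime. For $m\geq2$ and $0<v<1$, consider the wedge
\[W(m,v)=\{(x_1,\dots,x_m,t)\in\R^{m+1}\mid |t|<vx_1\}.\]

\begin{corollary}
For each of the four accessibility relations, different pairs $(m,v)$ give different logics $\Log(W(m,v))$.
\end{corollary}

\begin{proof}
Substituting $t=\rho\sinh\theta$ and $x_1=\rho\cosh\theta$ turns the Minkowski metric into
\[\rho^2\Bigl(-d\theta^2+\frac{d\rho^2+dx_2^2+\dots+dx_m^2}{\rho^2}\Bigr).\]
So $W(m,v)$ is conformal to the product of an interval of length $T=2\operatorname{artanh}v$ with hyperbolic $m$-space. This is a universe with horizons. By Theorem~\ref{thm:main}, wedges with the same logic are conformally isometric, and in particular have the same $m$.

To recover $T$ from the frame, let $Z_j(x)$ be the set reached from $x$ by at most $j$ moves along $\prec$ or $\succ$. It lies over a ball of radius $jT$, and contains everything over the concentric open ball of radius $(j-2)T$. By the volume growth of hyperbolic space, the least number of sets $Z_3(x')$ needed to cover $Z_j(x)$ has exponential growth rate $(m-1)T$ in $j$. So isomorphic wedges have the same $v$.
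\end{proof}

Our last example shows that the horizons in Theorem~\ref{thm:main} cannot be omitted. It also shows that an infinite fundamental group cannot replace them there, as it does for slabs.

\begin{proposition}
There are two flat closed universes that have the same temporal logic, for each of the four relations, but are not conformally isometric.
\end{proposition}

\begin{proof}
Let $H$ be the half-space $t>0$ of three-dimensional Minkowski spacetime. Let $M=H/\Z^2$ and $N=H/(\Z\times2\Z)$, where the lattices act by spatial translations. The covering maps $H/(2\Z)^2\to N\to M$ are surjective bounded morphisms, and a dilation identifies $H/(2\Z)^2$ with $M$. So $\Log(M)=\Log(N)$.

A conformal isometry between $M$ and $N$ would lift to a conformal automorphism of $H$. By Liouville's theorem this is a M\"obius transformation, which is either affine or singular along a light cone or a null plane. Every light cone and null plane meets $H$, so the automorphism is affine. As it preserves $H$, it acts on the plane $t=0$ as a similarity, whose linear part must carry one lattice to the other. But $\Z^2$ and $\Z\times2\Z$ are not similar.
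\end{proof}

\section{Open problems}\label{sec:problems}

\begin{enumerate}[(1)]
\item Are any two closed slabs with the same temporal logic conformally isometric? Theorem~\ref{thm:slab} leaves open only the case of finite fundamental groups and universal covers without horizons. De Sitter spacetime, which is conformal to $(0,\pi)\times S^m$, is the borderline example.
\item Is there a version of Theorem~\ref{thm:main} for spacetimes with null conformal boundary? For instance, does the temporal logic of the exterior of a Kerr black hole determine the ratio of its angular momentum to the square of its mass?
\item Our proof uses compactness and gives no bound on the size of a formula separating two given universes. Does a fixed finite number of propositional variables suffice in Theorem~\ref{thm:main}?
\end{enumerate}

\begin{thebibliography}{99}

\bibitem{BS06} A.~N. Bernal and M.~S\'anchez, \emph{Further results on the smoothability of Cauchy hypersurfaces and Cauchy time functions}, Letters in Mathematical Physics 77 (2006), 183--197.

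\bibitem{BRV01} P.~Blackburn, M.~de Rijke and Y.~Venema, \emph{Modal Logic}, Cambridge University Press, 2001.

\bibitem{Bra25} M.~Braun, \emph{Spacetime reconstruction by order and number}, arXiv:2507.01907 (2025).

\bibitem{Fin74} K.~Fine, \emph{An ascending chain of S4 logics}, Theoria 40 (1974), 110--116.

\bibitem{FH36} H.~Freudenthal and W.~Hurewicz, \emph{Dehnungen, Verk\"urzungen, Isometrien}, Fundamenta Mathematicae 26 (1936), 120--122.

\bibitem{Gol80} R.~Goldblatt, \emph{Diodorean modality in Minkowski spacetime}, Studia Logica 39 (1980), 219--236.

\bibitem{HKM76} S.~W. Hawking, A.~R. King and P.~J. McCarthy, \emph{A new topology for curved space-time which incorporates the causal, differential, and conformal structures}, Journal of Mathematical Physics 17 (1976), 174--181.

\bibitem{HM18} R.~Hirsch and B.~McLean, \emph{The temporal logic of two-dimensional Minkowski spacetime with slower-than-light accessibility is decidable}, Advances in Modal Logic 12 (2018); arXiv:1806.09760.

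\bibitem{HM22} R.~Hirsch and B.~McLean, \emph{EXPTIME-hardness of higher-dimensional Minkowski spacetime}, Advances in Modal Logic 14 (2022); arXiv:2206.06866.

\bibitem{HR18} R.~Hirsch and M.~Reynolds, \emph{The temporal logic of two dimensional Minkowski spacetime is decidable}, Journal of Symbolic Logic 83 (2018), 829--867.

\bibitem{Jan63} V.~A. Jankov, \emph{The relationship between deducibility in the intuitionistic propositional calculus and finite implicational structures}, Soviet Mathematics Doklady 4 (1963), 1203--1204.

\bibitem{KLU18} Y.~Kurylev, M.~Lassas and G.~Uhlmann, \emph{Inverse problems for Lorentzian manifolds and non-linear hyperbolic equations}, Inventiones Mathematicae 212 (2018), 781--857.

\bibitem{LS26} M.~Lewis and N.~van der Schaaf, \emph{Some results on causal modalities in general spacetimes}, arXiv:2606.31927 (2026).

\bibitem{Mal77} D.~B. Malament, \emph{The class of continuous timelike curves determines the topology of spacetime}, Journal of Mathematical Physics 18 (1977), 1399--1404.

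\bibitem{ONe83} B.~O'Neill, \emph{Semi-Riemannian Geometry with Applications to Relativity}, Academic Press, 1983.

\bibitem{SS03} I.~Shapirovsky and V.~Shehtman, \emph{Chronological future modality in Minkowski spacetime}, Advances in Modal Logic 4 (2003), 437--459.

\bibitem{She83} V.~Shehtman, \emph{Modal logics of domains on the real plane}, Studia Logica 42 (1983), 63--80.

\bibitem{Suz26} S.~Suzuki, \emph{Strong completeness of causal and chronological future modal logics in Minkowski spacetime}, arXiv:2612.44431 (2026).

\end{thebibliography}

\end{document}
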